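\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bP}{\mathbf{\Phi}}
\newcommand{\blue}{\hat\theta_{\rm BLUE}}

\begin{document}

\title{Best linear unbiased estimation of two dependent regression curves -- an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
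\maketitle

\begin{abstract}
We consider two regression curves which are observed in continuous time with correlated Brownian errors. Schorning and Dette (2021) identified the best linear unbiased estimator (BLUE) in this model by means of likelihood ratios on a function space, It\^o calculus and the information bound. We show that their theorem follows from one application of the Cauchy--Schwarz inequality to a finite sum of uncorrelated increments. The proof also dispenses with the normal equations and reproducing kernel Hilbert spaces of the classical theory. It applies to continuously differentiable regression functions and to all mean square limits of linear combinations of observations, and it uses only the first two moments of the errors. The superiority of simultaneous over separate estimation and the optimal weights for a finite sample are obtained by the same argument.
\end{abstract}

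\section{Introduction}\label{sec1}

Optimal designs for correlated observations are hard to compute. A standard approach, going back to \citet{sy}, takes as a benchmark the best linear unbiased estimator (BLUE) based on a complete trajectory, and then looks for a finite design which comes close to it. \citet{sd} follow this approach for the comparison of regression curves from two dependent groups. Their main result (Theorem 3.1 in that paper) is an explicit formula for the BLUE and its covariance matrix, and their estimators and designs are all derived from it.

Two methods have been used to prove results of this type. The first one is based on the likelihood. \citet{sd} compute a Radon--Nikodym density on the space of continuous functions, solve the likelihood equation, find the covariance of the solution by It\^o calculus, and conclude with the information bound in \citet{ih}. For a single group the likelihood calculation is due to \citet{dkz}, who refer to \citet{dpz16} for the minimality of the covariance matrix.

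The second method is older and shorter. One checks that the candidate is unbiased, computes its covariance with every observation, and appeals to a general Gauss--Markov theorem which characterizes the BLUE by a normal equation of Wiener--Hopf type; see \citet{gren}, \citet[Theorem 2.3]{naether} and \citet{dpz19}. For Brownian errors the usual form of this criterion concerns integrals of the trajectory against signed measures. The candidate is brought into this form by an integration by parts, which requires more than one continuous derivative of the regression functions. The theory of \citet{parzen} has no such restriction, but there one has to identify the reproducing kernel Hilbert space of the errors and its isometry with the linear span of the observations. A related orthogonal decomposition, for competitors which are given as stochastic integrals, is contained in \citet[Theorem 3.1]{dkz}.

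The purpose of this note is to give a proof which consists of little more than the first step of the second method. We write down the mean and the variance of a finite linear combination $L$ of observations. In the limit these two formulas give the mean and the variance of the candidate. By the Cauchy--Schwarz inequality they also give
\[
(\E_\theta L)^2\le \Var(L)\,\theta^\top\bM\theta ,
\]
where $\bM^{-1}$ is the covariance matrix of the candidate, and optimality follows on inserting a single value of $\theta$. No likelihood, normal equation or general optimality criterion is needed. We compute no covariance between the candidate and another statistic, and we do not have to represent a competitor as a stochastic integral.

The ingredients are classical, and our contribution is only the observation that they suffice for the complete theorem. The displayed inequality is the signal-to-noise bound for the matched filter \citep[see][]{turin}; in Parzen's terminology it bounds the reproducing kernel norm of the mean. For one parameter and finitely many observations the Cauchy--Schwarz inequality is used in a similar way by \citet[Lemma 2.1]{dpz16}, see also \citet[Theorem 5.3]{naether}. Our choice of $\theta$ is the familiar maximizer of a ratio of quadratic forms \citep[Section 1f]{rao}, and the device of spreading the first observation over an initial interval is taken from the proof of Theorem 2.1 in \citet{dkz}.

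Section \ref{sec2} introduces the model and the class of linear estimators. The proof is given in Section \ref{sec31}. The rest of the paper contains consequences and is not needed for it: Sections \ref{sec32} and \ref{sec33} treat separate estimation and nonlinear competitors, and Section \ref{sec4} the optimal weights for a finite sample.

\section{Linear estimation in two dependent groups}\label{sec2}

Let $0<a<b$. The responses $\bY(t)=(Y_1(t),Y_2(t))^\top$ of the two groups are assumed to satisfy
\begin{equation}\label{model}
\bY(t)=\bF^\top(t)\theta+\bS^{1/2}\boldsymbol\varepsilon(t),\qquad t\in[a,b].
\end{equation}
Here $\theta\in\R^p$ is unknown, $\bF$ is a continuously differentiable $(p\times2)$-matrix of regression functions, $\bS$ is a known positive definite $(2\times2)$-matrix, and the components of $\boldsymbol\varepsilon$ are independent standard Brownian motions. Except in Section \ref{sec33}, we only use that
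\begin{equation}\label{mom}
\E_\theta\bY(t)=\bF^\top(t)\theta,\qquad \Cov(\bY(s),\bY(t))=\min(s,t)\,\bS ,
\end{equation}
and the number of groups plays no role. As in \citet{sd}, the matrix
\begin{equation}\label{M}
\bM=\bM_0+\frac1a\bF(a)\bS^{-1}\bF^\top(a),\qquad
\bM_0=\int_a^b\dot\bF(t)\bS^{-1}\dot\bF^\top(t)\,dt,
\end{equation}
is assumed to be non-singular. Since $\theta^\top\bM\theta=0$ holds if and only if $\bF^\top\theta\equiv0$, this means that the rows of $\bF$ are linearly independent functions.

A real statistic is called \emph{linear} if there is a sequence of finite linear combinations of the observations $Y_\ell(t)$ which converges to it in mean square under every $\theta$. Means and variances converge along such a sequence, so the variance of a linear statistic does not depend on $\theta$. An estimator of $\theta$ is linear if its components are linear. A linear unbiased estimator is the BLUE if its covariance matrix is minimal in the Loewner ordering among all such estimators.

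\begin{example}\label{ex1}{\rm
The definition covers both forms of linear estimators mentioned in the introduction. An integral $\int_a^b Y_\ell(t)\,\mu(dt)$ against a finite signed measure is linear, because $Y_\ell$ is uniformly continuous in mean square. An integral $\int_a^b g^\top(t)\,d\bY(t)$ with a deterministic square integrable function $g$ is linear by its construction. If $g$ is continuous, it is the mean square limit of the Riemann sums $\sum_i g^\top(t_{i-1})(\bY(t_i)-\bY(t_{i-1}))$.}
\end{example}

\begin{example}\label{ex2}{\rm
In the comparison of curves one has $\E_\theta Y_\ell(t)=f_\ell^\top(t)\theta^{(\ell)}$ for $\ell=1,2$, where $f_\ell$ has linearly independent components and $\theta^{(\ell)}=\mathbf K_\ell^\top\theta$ is a subvector of $\theta$. The two subvectors are disjoint if the curves have no common parameters, and they overlap otherwise.}
\end{example}

\section{Estimation from the full trajectory}\label{sec3}

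\subsection{The best linear unbiased estimator}\label{sec31}

\begin{theorem}[Schorning and Dette, 2021]\label{thm1}
In model \eqref{model} the linear estimator
\begin{equation}\label{blue}
\blue=\bM^{-1}\Big(\int_a^b\dot\bF(t)\bS^{-1}\,d\bY(t)+\frac1a\bF(a)\bS^{-1}\bY(a)\Big)
\end{equation}
is unbiased and has covariance matrix $\bM^{-1}$. For $c\in\R^p$, every linear unbiased estimator $L$ of $c^\top\theta$ satisfies
\begin{equation}\label{bound}
\Var(L)\ge c^\top\bM^{-1}c .
\end{equation}
In particular, $\blue$ is the best linear unbiased estimator of $\theta$.
\end{theorem}

\noindent\textbf{Proof.}
Put $\bH(t)=\bF(a)/a$ on $[0,a]$ and $\bH(t)=\dot\bF(t)$ on $(a,b]$, so that
\[
\bF(t)=\int_0^t\bH\,ds\quad(a\le t\le b),\qquad \bM=\int_0^b\bH\bS^{-1}\bH^\top dt .
\]
Any finite linear combination of observations can be written as $L=\sum_{i=1}^n g_i^\top\Delta_i$, where $g_i\in\R^2$, $0=t_0<a=t_1<\dots<t_n=b$ and
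\[
\Delta_1=\bY(a),\qquad \Delta_i=\bY(t_i)-\bY(t_{i-1})\quad(i\ge2).
\]
By \eqref{mom} the vectors $\Delta_i$ are uncorrelated, with means $\int_{t_{i-1}}^{t_i}\bH^\top\theta\,dt$ and covariance matrices $(t_i-t_{i-1})\bS$. If $g$ denotes the step function with value $g_i$ on $(t_{i-1},t_i]$, we therefore have
\begin{equation}\label{two}
\E_\theta L=\int_0^b g^\top\bH^\top\theta\,dt,\qquad \Var(L)=\int_0^b g^\top\bS g\,dt .
\end{equation}
The Cauchy--Schwarz inequality for the functions $\bS^{1/2}g$ and $\bS^{-1/2}\bH^\top\theta$ gives
\begin{equation}\label{cs}
(\E_\theta L)^2\le\Var(L)\,\theta^\top\bM\theta\qquad\text{for all }\theta\in\R^p .
\end{equation}
This inequality is preserved under mean square limits, and so it holds for every linear statistic. If $L$ is unbiased for $c^\top\theta$, the choice $\theta=\bM^{-1}c$ turns it into $(c^\top\bM^{-1}c)^2\le\Var(L)\,c^\top\bM^{-1}c$, which proves \eqref{bound}.

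Next, replace the integral in $c^\top\blue$ by its Riemann sums. As $\dot\bF$ is continuous, the corresponding step functions converge uniformly to $g=\bS^{-1}\bH^\top\bM^{-1}c$. Passing to the limit in \eqref{two} we obtain
\[
\E_\theta\, c^\top\blue=c^\top\bM^{-1}\bM\theta=c^\top\theta,\qquad
\Var(c^\top\blue)=c^\top\bM^{-1}\bM\bM^{-1}c=c^\top\bM^{-1}c .
\]
Since $c$ is arbitrary, $\blue$ is unbiased with covariance matrix $\bM^{-1}$, while \eqref{bound} with $L=c^\top\tilde\theta$ shows that $\Cov(\tilde\theta)\ge\bM^{-1}$ for every linear unbiased estimator $\tilde\theta$.
\hfill$\Box$

\medskip

The orthogonality on which the classical proofs are built is now a consequence. The following statement contains the decomposition in Theorem 4.1 of \citet{sd}.

\begin{corollary}\label{cor1}
Every linear unbiased estimator $\tilde\theta$ of $\theta$ satisfies
\[
\Cov(\tilde\theta)=\bM^{-1}+\E_\theta\big[(\tilde\theta-\blue)(\tilde\theta-\blue)^\top\big].
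\]
In particular, the BLUE is almost surely unique.
\end{corollary}

\noindent\textbf{Proof.}
The linear statistic $Z=c^\top(\tilde\theta-\blue)$ has mean zero for all $\theta$. By Theorem \ref{thm1} the polynomial $s\mapsto\Var(c^\top\blue+sZ)$ is minimal at $s=0$, so its linear term vanishes. For $s=1$ this gives $\Var(c^\top\tilde\theta)=c^\top\bM^{-1}c+\E_\theta Z^2$ for every $c$.
\hfill$\Box$

\begin{remark}\label{rem1}{\rm
For $a=0$, \citet[Remark 3.1]{sd} distinguish three cases according to the rank of $\bF(0)$. These can be treated together. Assume again that the rows of $\bF$ are linearly independent, let the columns of $\bN$ form a basis of the kernel of $\bF^\top(0)$, and put
\[
\bV=\bN(\bN^\top\bM_0\bN)^{-1}\bN^\top
\]
($\bV=\mathbf 0$ if the kernel is trivial). The inverse exists, because $\bF^\top(0)\theta=0$ and $\theta^\top\bM_0\theta=0$ together imply $\bF^\top\theta\equiv0$. Note that $\bV\bM_0\bN=\bN$ and $\bV\bM_0\bV=\bV$.

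For $\theta$ in the kernel we have $\bY(0)=0$, so \eqref{two} and \eqref{cs} hold with $\dot\bF$ and $\bM_0$ in place of $\bH$ and $\bM$. The choice $\theta=\bV c$ gives $\Var(L)\ge c^\top\bV c$ for every linear unbiased estimator $L$ of $c^\top\theta$. This bound is attained. Indeed, let $\bar\theta=(\bF^\top(0))^+\bY(0)$, where $+$ denotes the Moore--Penrose inverse. Then $\bar\theta$ is free of noise and $\theta-\bar\theta$ lies in the kernel. By the limit argument above, $\int_0^b\dot\bF\bS^{-1}d\bY$ has mean $\bM_0\theta$ and covariance matrix $\bM_0$. Hence
\[
\bar\theta+\bV\Big(\int_0^b\dot\bF(t)\bS^{-1}\,d\bY(t)-\bM_0\bar\theta\Big)
\]
has mean $\bar\theta+\bV\bM_0(\theta-\bar\theta)=\theta$ and covariance matrix $\bV$, and it is the BLUE.}
\end{remark}

\subsection{Models with and without common parameters}\label{sec32}

In the situation of Example \ref{ex2}, let $\hat\theta^{(\ell)}_{\rm mar}$ be the BLUE of $\theta^{(\ell)}$ computed from group $\ell$ alone, that is, the estimator \eqref{blue} for the one-dimensional process $Y_\ell$. Simultaneous estimation gives $\blue^{(\ell)}=\mathbf K_\ell^\top\blue$ instead. The following result combines Theorems 3.2 and 3.3 of \citet{sd}, the first of which is proved there by a calculation with Schur complements.

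\begin{corollary}\label{cor2}
Whether or not the two curves share parameters,
\[
\Cov(\blue^{(\ell)})\le\Cov(\hat\theta^{(\ell)}_{\rm mar}),\qquad \ell=1,2 .
\]
\end{corollary}

\noindent\textbf{Proof.}
For any vector $v$ the statistic $v^\top\hat\theta^{(\ell)}_{\rm mar}$ is linear and unbiased for $v^\top\mathbf K_\ell^\top\theta$ in model \eqref{model}. Apply \eqref{bound} with $c=\mathbf K_\ell v$.
\hfill$\Box$

\subsection{Nonlinear estimators}\label{sec33}

The theorem of \citet{sd} concerns linear estimators, but the information bound used in their proof also applies to nonlinear ones. This additional conclusion is not lost. It follows from \eqref{cs} and the two-point argument of \citet{hamm} and \citet{cr}, for which finite-dimensional normal densities are sufficient.

\begin{theorem}\label{thm2}
In model \eqref{model} let $T$ be a measurable function of the trajectory with $\E_\theta T^2<\infty$ and $\E_\theta T=c^\top\theta$ for all $\theta$. Then $\Var_\theta(T)\ge c^\top\bM^{-1}c$ for all $\theta$.
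\end{theorem}

\noindent\textbf{Proof.}
Fix $\theta,h\in\R^p$ and points $t_i$ as in the proof of Theorem \ref{thm1}. Let $L=\sum_i g_i^\top\Delta_i$ with $g_i=\bS^{-1}\E_h\Delta_i/(t_i-t_{i-1})$. Then $v=\Var(L)$ is equal to $\E_hL$, and \eqref{cs} yields $v\le h^\top\bM h$. The $\Delta_i$ are independent normal vectors, and the ratio of their joint densities under $\theta+h$ and $\theta$ is $\Lambda=\exp(L-\E_\theta L-v/2)$. Under $\theta$ this ratio has mean $1$ and variance $e^v-1$. Thus every bounded measurable function $U$ of $\bY(t_1),\dots,\bY(t_n)$ satisfies
\[
(\E_{\theta+h}U-\E_\theta U)^2=\Cov_\theta(U,\Lambda)^2\le\Var_\theta(U)\,\big(e^{h^\top\bM h}-1\big).
\]
Let $\mathbb P_\theta$ denote the law of the trajectory. The cylinder sets form an algebra which generates the $\sigma$-field, so bounded functions of finitely many observations are dense in $L^2(\mathbb P_\theta+\mathbb P_{\theta+h})$. The inequality between the outer terms therefore extends to $T$, that is,
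\[
(c^\top h)^2\le\Var_\theta(T)\big(e^{h^\top\bM h}-1\big).
\]
Put $h=s\bM^{-1}c$, divide by $s^2$ and let $s\to0$.
\hfill$\Box$

\section{Optimal weights in the discrete model}\label{sec4}

Suppose now that $\bY$ is only observed at the points $a=t_1<\dots<t_n=b$. \citet{sd} approximate \eqref{blue} by estimators of the form
\begin{equation}\label{disc}
\hat\theta_n=\bM^{-1}\Big(W+\frac1a\bF(a)\bS^{-1}\bY(a)\Big),\qquad W=\sum_{i=2}^n\bP_i\bS^{-1}\Delta_i ,
\end{equation}
and in their Theorem 4.2 they find the best $(p\times2)$-matrices $\bP_i$ by Lagrange multipliers and matrix differentiation. The argument of Section \ref{sec31} applies here as well. We write
\[
\delta_i=t_i-t_{i-1},\qquad \bD_i=\bF(t_i)-\bF(t_{i-1}),\qquad \bB=\sum_{i=2}^n\frac{\bD_i\bS^{-1}\bD_i^\top}{\delta_i}.
\]

\begin{theorem}[Schorning and Dette, 2021]\label{thm3}
If $\bB$ is non-singular, the weights $\bP_i^*=\bM_0\bB^{-1}\bD_i/\delta_i$ define an unbiased estimator $\hat\theta_n^*$ with
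\[
\Cov(\hat\theta_n^*)=\bM^{-1}\Big(\bM_0\bB^{-1}\bM_0+\frac1a\bF(a)\bS^{-1}\bF^\top(a)\Big)\bM^{-1}.
\]
Among all unbiased estimators of the form \eqref{disc} it minimizes the matrix $\E_\theta[(\blue-\hat\theta_n)(\blue-\hat\theta_n)^\top]$ in the Loewner ordering.
\end{theorem}

\noindent\textbf{Proof.}
By \eqref{M} the estimator \eqref{disc} is unbiased if and only if $\E_\theta W=\bM_0\theta$ for all $\theta$. As $W$ and $\bY(a)$ are uncorrelated,
\[
\Cov(\hat\theta_n)=\bM^{-1}\Big(\Cov(W)+\frac1a\bF(a)\bS^{-1}\bF^\top(a)\Big)\bM^{-1},
\]
and by Corollary \ref{cor1} it is sufficient to minimize $\Cov(W)$. Write $c^\top W=\sum_{i=2}^n g_i^\top\Delta_i$. For an unbiased estimator the Cauchy--Schwarz inequality gives
\[
(c^\top\bM_0\theta)^2=\Big(\sum_{i=2}^n g_i^\top\bD_i^\top\theta\Big)^2
\le\Big(\sum_{i=2}^n\delta_i\,g_i^\top\bS g_i\Big)\,\theta^\top\bB\theta=\Var(c^\top W)\,\theta^\top\bB\theta .
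\]
The choice $\theta=\bB^{-1}\bM_0c$ shows that $\Cov(W)\ge\bM_0\bB^{-1}\bM_0$. For the weights $\bP_i^*$ we have
\[
W=\bM_0\bB^{-1}\sum_{i=2}^n\frac{\bD_i\bS^{-1}\Delta_i}{\delta_i},
\]
where the sum has mean $\bB\theta$ and covariance matrix $\bB$. Hence $\E_\theta W=\bM_0\theta$, and the lower bound is attained.
\hfill$\Box$

\end{document}
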